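\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Duality in dynamic choice models with infinitely many actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the problem of inverting conditional choice probabilities when the
set of actions may be infinite and the utility shock is a general random
function of the action. If the shock to a benchmark action has full support,
a choice distribution is generated by some payoff function exactly when it
satisfies a strict capacity inequality, and the payoffs are then unique. When
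the shocks are continuous in the action, inverting the raw sample frequencies
is consistent uniformly over payoff functions, even if no action other than
the benchmark is observed twice. For $\alpha$-H\"older shocks on a set of
dimension $d>2\alpha$, the error is $O(n^{-\alpha/(2d)})$. This is slower than
the usual nonparametric rate, but we construct a shock distribution for which
no estimator improves on it by more than a logarithmic factor. For Gaussian
shocks, sample continuity is also necessary for uniform consistency.
\end{abstract}

\maketitle

\section{Introduction}

Many of the decisions studied with dynamic choice models range over very large
sets. Firms choose investment levels and locations, and households choose
hours, savings and one product among thousands. Two-step estimation of these
models starts from the inversion of Hotz and Miller (1993), which recovers
choice-specific payoffs from conditional choice probabilities (CCPs). Chiong,
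Galichon and Shum (CGS, 2016) showed that this inversion is a mass transport
problem, which freed it from the logit assumption. Their theory needs finitely
many actions, each with a positive estimated probability. As they point out,
their procedure shares with other CCP methods a breakdown on the boundary of
the simplex. With a large action set, the sample frequencies always lie on
that boundary.

We remove both restrictions. Our first contribution is an inversion theorem
for discrete, continuous and mixed action sets. The shock is any upper
semicontinuous random function whose suprema on compact sets have integrable
positive parts. It may equal $-\infty$, as it does almost everywhere in the
continuous logit model. Under a full support condition on one benchmark shock,
a distribution $p$ is rationalizable if and only if every set of other actions
with positive mass is \emph{chosen} strictly less often than it is
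\emph{available}. Payoffs are then unique $p$-almost everywhere. No density,
moment or single-crossing condition is placed on the choices.\footnote{For
finite sets, see also Norets and Takahashi (2013), Galichon and Salani\'e
(2022), and S\o rensen and Fosgerau (2022). For infinite sets, the closest work
treats extreme value processes (Resnick and Roy (1991), Dagsvik (1994)) or
finite-dimensional shocks with a twist condition (Brenier (1991), McCann
(1995), Chernozhukov, Galichon, Henry and Pass (2021)). For bounded shocks,
existence follows from Gretsky, Ostroy and Zame (1992). For costs with infinite
values, transport potentials can fail to exist; see Beiglb\"ock and
Schachermayer (2011).}

Our second contribution is a sharp statistical theory for this inversion.
Suppose that the shocks are continuous in the action. We discard the actions
which were never observed and invert the frequencies of the others, without
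smoothing or tuning. The resulting error bounds depend neither on the number of
actions nor on any regularity of the payoffs.\footnote{Berry, Linton and Pakes
(2004) found that sampling error in the shares of many products affects logit
and pure characteristics models differently. Zero shares have been handled with
moment inequalities (Gandhi, Lu and Shi (2023)) and with penalties
(\emph{Regularized demand inversion with sampling zeros}, 2027).} For
$\alpha$-H\"older shocks in dimension $d>2\alpha$, the rate is
$n^{-\alpha/(2d)}$. This exponent is familiar from Birg\'e and Massart (1993),
where it is a defect of minimum contrast estimators and other methods attain
$n^{-\alpha/(2\alpha+d)}$. We prove that here it is the minimax exponent, in the
worst case over known shock distributions.\footnote{Manole and Niles-Weed (2024)
and Hundrieser, Staudt and Munk (2024) give rates for the \emph{value} of
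transport problems with general costs. For the quadratic cost, Delalande and
M\'erigot (2023) prove square-root stability of the potentials, and H\"utter and
Rigollet (2021) give minimax rates for smooth maps. Our upper bound is in the
spirit of these papers. We know of no earlier statistical lower bound at the
square-root rate for potentials.} For Gaussian shocks we also determine exactly
when uniformly consistent estimation is possible.

Section 2 sets out the model and the identification results. Section 3
describes the estimator, and Section 4 gives its statistical properties.
Section 5 concludes. Appendix A states the known results that we use, and
Appendix B contains the proofs.

\section{Basic Model}

\subsection{The framework}

The state $x$ lies in a finite set $\X$. The action set is $\Y=A\cup\{0\}$,
where $A$ is a locally compact separable metric space and the benchmark action
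$0$ is an isolated point. We fix compact sets $K_1\subset K_2\subset\cdots$ with
union $A$. Action $y$ yields the flow $\bar u_y(x)+\eps_y$, where
$y\mapsto\bar u_y(x)\in[-\infty,\infty)$ is Borel.

We maintain the conditional independence assumption of Rust (1987). The next
state is drawn from $\Pi^y(x,\cdot)$, which is Borel in $y$. Given the current
state $x$, the shocks are drawn afresh from $Q(\cdot;x)$. The researcher knows
$Q$, $\Pi$ and the discount factor $\beta\in[0,1)$. We suppress $x$ until
Section 2.4.

\begin{assumption}[Shocks]\label{a:usc}
The benchmark shock $\eps_0$ is integrable. The map $y\mapsto\eps_y$ is a random
upper semicontinuous function from $A$ to $[-\infty,\infty)$, and
$\E(\max_{y\in K_k}\eps_y)^+<\infty$ for every $k$.
\end{assumption}

\subsection{The social surplus function and rationalization}

A \emph{payoff function} is a Borel map $w:\Y\to[-\infty,\infty)$ with
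$w(0)=0$. In the dynamic model it is the choice-specific value function, net
of the value of the benchmark. Indirect utility and social surplus are
\[
z_w(\eps)=\sup_{y\in\Y}\{w(y)+\eps_y\},\qquad \G(w)=\E z_w(\eps).
\]

\begin{definition}
The payoff function $w$ rationalizes a probability $p$ on $\Y$ if there is a
pair $(\eps,Y)$ with $\eps\sim Q$, $Y\sim p$ and $w(Y)+\eps_Y=z_w(\eps)$ almost
surely.
\end{definition}

For finite $\Y$ this is the relation $p\in\partial\G(w)$ studied by CGS. The
definition remains meaningful when $\G(w)$ or $\int w\,dp$ is infinite.

\subsection{Identification}

Call $y$ \emph{available} if $\eps_y>-\infty$. The capacity of a Borel set
$B\subset A$ is
\[
T(B)=\Pr(\text{some }y\in B\text{ is available}).
\]
Any rationalizable $p$ satisfies $p\le T$, which is the inequality of Artstein
(1983). Under the following assumption, its strict version is the whole
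empirical content of the model.

\begin{assumption}[Full Support]\label{a:full}
Conditionally on $(\eps_y)_{y\in A}$, the shock $\eps_0$ has support $\R$.
\end{assumption}

\begin{theorem}\label{t:inv}
Maintain Assumption \ref{a:usc}, and let $p$ be a probability on $\Y$.

(i) Some payoff function rationalizes $p$ if
\begin{equation}\label{cap}
p(B)<T(B)\quad\text{for every Borel set }B\subset A\text{ with }p(B)>0.
\end{equation}

(ii) Under Assumption \ref{a:full}, condition \eqref{cap} is also necessary.
Moreover, if $w$ and $w'$ both rationalize $p$, then $w=w'$ $p$-almost
everywhere and $z_w=z_{w'}$ almost surely.
\end{theorem}

The dependence among the shocks on $A$ is unrestricted. Uniqueness cannot
extend beyond $p$-almost every action, because lowering $w$ on a $p$-null set
preserves rationalization.

The transport problem between $Q$ and $p$ may have infinite value, so the proof
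does not solve it directly. It lets agents and actions remain unmatched in an
assignment game, and pays a subsidy $k$ for each match. As $k$ grows, the
equilibrium payoffs can be chosen to increase. Condition \eqref{cap} keeps
their limit finite.

\begin{example}[Real-valued shocks]
If the shocks are finite, then $T(B)=1$ for nonempty $B$, and \eqref{cap} says
only that $p(0)>0$. This covers random coefficients on $\R^d$, Brownian shocks
on $[0,\infty)$, and any integrable shocks on a countable set. The distribution
$p$ may have atoms, gaps and singular parts.\hfill$\blacksquare$
\end{example}

\begin{example}[Extreme value shocks]
Let $\eps_y=\sup_i\{t_i+\xi_i(y)\}$ on $A$. Here $(t_i)$ is a Poisson process
with intensity $e^{-t}dt$, and the $\xi_i\le0$ are independent copies of an
upper semicontinuous random function. Then $T$ takes only the values 0 and 1.
Condition \eqref{cap} says that $p(0)>0$ and that $p$ charges no set of
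capacity zero.

The continuous logit model arises when $\xi_i$ is $0$ at one point drawn from a
probability $\lambda$, and $-\infty$ elsewhere. The requirement on $A$ is then
$p\ll\lambda$. An independent standard Gumbel $\eps_0$ gives
$w=\log(dp/d\lambda)-\log p(0)$.\hfill$\blacksquare$
\end{example}

\subsection{Empirical content of the dynamic model}

\begin{assumption}[Benchmark Flow]\label{a:flow}
$\bar u_0(x)=0$ for every $x$.
\end{assumption}

When the CCP $p(x)$ satisfies \eqref{cap}, let $w(x,\cdot)$ rationalize it and
put $g(x)=\G(w(x,\cdot);x)$. By Theorem \ref{t:inv}(ii), $p(x)$ determines
$g(x)$.

\begin{theorem}\label{t:dyn}
Let Assumptions \ref{a:usc}--\ref{a:flow} hold at every state. A family
$(p(x))_{x\in\X}$ is generated by a dynamic model with a finite ex-ante value
function if and only if each $p(x)$ satisfies \eqref{cap} and each $g(x)$ is
finite. In that case, for $p(x)$-almost every $y$,
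\begin{equation}\label{second}
V=(I-\beta\Pi^0)^{-1}g,\qquad
\bar u_y(x)=w(x,y)-\beta\big[(\Pi^y-\Pi^0)V\big](x).
\end{equation}
\end{theorem}

Equation \eqref{second} is the second step of CGS. All the new difficulty lies
in the first step.

\section{Estimation using raw choice frequencies}

\subsection{First step}

At a given state we observe independent choices $Y_1,\dots,Y_n$ from $p$, with
empirical distribution $p_n$. From now on the shocks are real-valued and
integrable. If $p_n(0)>0$, let $\hat w$ solve
\begin{equation}\label{est}
\max_{w:\,w(0)=0}\ \frac1n\sum_{i=1}^n w(Y_i)
-\int\max_{1\le i\le n}\{w(Y_i)+\eps_{Y_i}\}\,dQ(\eps),
\end{equation}
with $\hat w=-\infty$ at unobserved actions. Otherwise set $\hat w=0$. Program
\eqref{est} is concave and has at most $n$ variables. It is the mass transport
inversion of CGS applied to the observed actions, so $\hat w$ rationalizes
$p_n$. We treat the integral as computed exactly.

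\subsection{Second step}

Put $\hat g=\G(\hat w)$ at each state, and substitute $(\hat w,\hat g)$ in
\eqref{second}. The error in the flow utility is at most
\[
|\hat w(x,y)-w(x,y)|+\frac{2\beta}{1-\beta}\max_{x'}|\hat g(x')-g(x')|.
\]
Hence the flow utilities inherit the first-step bounds below.

\section{Statistical properties of the estimator}

Fix $a\in(0,1/4]$. Let $\mathcal P$ be the set of \emph{all} pairs $(w,p)$ such
that $w$ rationalizes $p$ and $a\le p(0)\le1-a$. Since $w$ may equal $-\infty$,
this class includes every finite menu in $A$, however large. The worst-case
risk of an estimator $\tilde w$ is
\[
\mathcal R_n(\tilde w)=\sup_{(w,p)\in\mathcal P}
\E\Big[\frac1n\sum_{i=1}^n\min\{1,|\tilde w(Y_i)-w(Y_i)|\}\Big].
\]

\subsection{Consistency and rate of convergence}

Write $\|\eps\|=\sup_{y\in A}|\eps_y|$.

\begin{assumption}[Continuous Shocks]\label{a:cont}
The space $(A,\rho)$ is compact, with diameter at most one. The shocks are
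continuous on $A$, and $\E(|\eps_0|+\|\eps\|)<\infty$. In addition, one of the
following holds.

(a) The shock $\eps_0$ is independent of the others and has a density $f$.
With $f_*(t)=\inf_{|s|\le t}f(s)$, we have $\E[1/f_*(t+\|\eps\|)]<\infty$ for
all $t>0$.

(b) The process $(\eps_y)_{y\in\Y}$ is centered Gaussian, possibly degenerate.
\end{assumption}

Case (a) holds if the shocks on $A$ are bounded and $f$ is positive and
continuous. It also holds if $f$ is logistic and $\E e^{\|\eps\|}<\infty$. We
extend the metric to $\Y$ by setting $\rho(0,y)=1$ for $y\in A$.

\begin{theorem}\label{t:upper}
Maintain Assumption \ref{a:cont}.

(i) $\mathcal R_n(\hat w)\to0$.

(ii) Suppose that, for some $\gamma>2$, the set $A$ can be covered by
$O(r^{-\gamma})$ balls of radius $r$. Suppose also that
$|\eps_y-\eps_{y'}|\le\Lambda\rho(y,y')$ on $\Y$, where the random variable
$\Lambda$ has moments of all orders. Then
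\[
\mathcal R_n(\hat w)\le Cn^{-1/(2\gamma)}.
\]

Both conclusions also hold for
$\sup_{\mathcal P}\E\min\{1,|\hat g-\G(w)|\}$.
\end{theorem}

For $\alpha$-H\"older shocks on $[0,1]^d$, take
$\rho(y,y')=|y-y'|_\infty^\alpha$, so that $\gamma=d/\alpha$. For Brownian shocks
on an interval, this gives the rate $n^{-c}$ for every $c<1/4$.

\subsection{A matching lower bound}

Two comparisons suggest that a better estimator should exist. The empirical
distribution is within $O(n^{-1/\gamma})$ of $p$ in Wasserstein distance. Also,
if the shocks are uniformly Lipschitz on $A$, then so is $w$ on a set of full
measure, and Lipschitz regression has the rate $n^{-1/(2+\gamma)}$. The next
theorem shows that neither rate can be attained in general.

\begin{theorem}\label{t:lower}
Let $A=[0,1]^d$ and $\rho(y,y')=|y-y'|_\infty^\alpha$, with $0<\alpha\le1$ and
$\gamma=d/\alpha>2$. There is a distribution $Q$, not depending on $n$, with the
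following properties. The benchmark shock is logistic and independent of the
others. The shocks on $A$ are $1$-Lipschitz for $\rho$ and bounded by one. For
some $c>0$ and all large $n$,
\[
\frac{c\,n^{-1/(2\gamma)}}{(\log n)^4}\ \le\
\inf_{\tilde w}\mathcal R_n(\tilde w)\ \le\ \mathcal R_n(\hat w)\ \le\
Cn^{-1/(2\gamma)}.
\]
The infimum is over all estimators, which may use $Q$. The lower bound holds
even among payoff functions for which ties have probability zero.
\end{theorem}

The reason is that small errors accumulate along chains of substitution. A
sample of size $n$ cannot resolve the masses of actions at distance
$\delta\approx n^{-1/\gamma}$ from each other. We arrange these masses so that
payoffs rise by about $\delta$ at each link of a chain. A second arrangement,
which the sample cannot distinguish from the first, makes them fall by the same
amount. Over $L$ links the discrepancy grows to $L\delta$. Substitution with the
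benchmark then displaces about $L^2\delta$ times the mass of one link, and the
chain can absorb this as long as $L^2\delta$ is small. The hidden discrepancy
therefore reaches $\sqrt\delta$.

\subsection{Gaussian shocks}

For Gaussian shocks, write
$\sigma(y,y')=\operatorname{Var}(\eps_y-\eps_{y'})^{1/2}$. The inequality behind
case (b) of Theorem \ref{t:upper} also gives identification without a benchmark
action.

\begin{proposition}\label{p:gauss}
Let $\eps$ be a centered Gaussian process with continuous paths on a compact
metric space, with $\sigma(y,y')>0$ for $y\ne y'$. Every Borel probability $p$
is the law of the almost surely unique maximizer of $w+\eps$, for some upper
semicontinuous $w$ with values in $[-\infty,\infty)$. This $w$ is unique
$p$-almost everywhere, up to an additive constant.
\end{proposition}

Finally, continuity is the exact boundary for estimation in the Gaussian
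family. We state this for a countable set of potential actions, so that no
topology is imposed in advance.

\begin{theorem}\label{t:iff}
Let $A$ be countable. Let $(\eps_y)_{y\in A}$ be centered Gaussian, with bounded
variances and $\sigma(y,y')>0$ for $y\neq y'$. Let $\eps_0$ be an independent
standard normal variable. Restrict $\mathcal P$ to payoff functions which equal
$-\infty$ outside a finite set. The following are equivalent:

(i) $\mathcal R_n(\tilde w)\to0$ for some sequence of estimators;

(ii) $\mathcal R_n(\hat w)\to0$;

(iii) $(A,\sigma)$ is totally bounded, and $y\mapsto\eps_y$ is almost surely
uniformly continuous for $\sigma$.
\end{theorem}

Independent shocks of equal variance on an infinite set violate (iii). With
such shocks, no correction for zero frequencies is uniformly consistent unless
the payoffs are restricted.

\section{Conclusion}

CCP inversion does not depend on the action set being finite. Its range is
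described by one capacity inequality, which covers logit, probit and random
coefficient specifications together. When similar actions receive similar
shocks, zero frequencies need no correction, and the plain mass transport
estimator attains the best exponent that H\"older continuity can guarantee.

Three questions remain. The lower bound uses a constructed distribution, and
particular distributions allow faster rates. We have not determined the sharp
rate for $\gamma\le2$, or the sharp power of the logarithm. We have also taken
$Q$ as known throughout.

\appendix

\section{Background results}

\textbf{A.1. Measurability.} The upper semicontinuous functions from $A$ to
$[-\infty,\infty)$ form a Polish space under hypo-convergence. Evaluation at a
point is jointly upper semicontinuous (Molchanov (2017), chapter 5). Let
$\Omega$ be the product of this space with $\R$, so that $\eps\in\Omega$. By the
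projection theorem, $z_w$ and the event defining $T(B)$ are universally
measurable. A Polish topology can be refined to another Polish topology, with
the same Borel sets, in which countably many given real Borel functions are
continuous (Kechris (1995), Theorem 13.11).

\textbf{A.2. Duality.} Let $\Phi$ be upper semicontinuous on a product of Polish
spaces, with values in $[-\infty,\infty)$. Suppose that $\Phi(\eps,y)\le S(\eps)$
for a continuous $Q$-integrable $S\ge0$, and let $\nu$ be a measure of mass at
most one. Then
\[
\max_\pi\int\Phi\,d\pi=\inf\Big\{\int z\,dQ+\int v\,d\nu:\
z,v\ge0,\ z(\eps)+v(y)\ge\Phi(\eps,y)\Big\},
\]
where $\pi$ ranges over measures with marginals $\pi^1\le Q$ and
$\pi^2\le\nu$. This is Theorem 5.10(i) of Villani (2009), after adding a point
on each side for the unmatched.

If $\Phi$ is real-valued and continuous with $|\Phi|\le S$, part (iii) of that
theorem gives optimal potentials for the problem with exact marginals. For
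finite $\Y$, a real vector $w$ rationalizes $p$ if and only if it maximizes
$\int w\,dp-\G(w)$. This follows by exchanging subdifferential and expectation.

\textbf{A.3. Koml\'os (1967).} A sequence bounded in $L^1$ has a subsequence
whose Ces\`aro means converge almost everywhere.

\textbf{A.4. Empirical measures.} Suppose that a bounded metric space has
covering numbers $O(r^{-\gamma})$, and let $1\le s<\gamma/2$. Then the
Wasserstein distance satisfies $\sup_p\E W_s(p,p_n)=O(n^{-1/\gamma})$ (Boissard
and Le Gouic (2014)).

\textbf{A.5. Gaussian processes.} The maximum of $N$ centered, jointly normal
variables with variances at most $r^2$ has mean at most $r\sqrt{2\log N}$ and
variance at most $r^2$. For a centered Gaussian process on a countable set, let
$\mu(r)$ be the supremum of $\E\max_{y\in S}\eps_y$ over finite sets $S$ of
$\sigma$-diameter at most $r$. If $\mu$ is bounded, the index set is totally
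bounded, by Sudakov's inequality. If also $\mu(r)\to0$ as $r\to0$, the paths are
almost surely uniformly continuous. This last statement is the oscillation
theorem of It\^o and Nisio (1968), applied on the completion. See also Ledoux
and Talagrand (1991).

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{t:inv}(i)]
Put $\Phi(\eps,y)=\eps_y-\eps_0$. In this proof we measure indirect utility net
of $\eps_0$, so that $z_w=\sup_{\Y}(w+\Phi)\ge0$. Let $S_k=\max_{K_k}\Phi^+$. By
A.1 we may take every $S_k$ to be continuous.

\textbf{First step: a subsidized assignment game.} Let $\mathcal W_k$ consist of
the payoff functions with $w\le k$ on $K_k$ and $w=-\infty$ on $A\setminus K_k$.
Define
\[
J_k(w)=\E z_w+\int_{K_k}(k-w)\,dp .
\]
Apply A.2 to the surplus $\Phi+k$ and the measure $\nu=p|_{K_k}$, and let
$\pi_k$ be optimal.

A minimizing dual sequence is nonnegative and bounded in $L^1$. By A.3, the
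Ces\`aro means of a subsequence converge almost everywhere in both components.
Their pointwise upper limits $(z,v)$, with values in $[0,\infty]$, satisfy the
dual constraint everywhere. By Fatou's lemma they attain the infimum. Setting
$w=k-v$ on $K_k$ shows that $J_k$ attains its minimum on $\mathcal W_k$, with
value $\int(\Phi+k)\,d\pi_k$.

For any minimizer $w_k$, write $z_k=z_{w_k}$. Then
\[
0=\int(z_k-w_k-\Phi)\,d\pi_k+\int z_k\,d(Q-\pi_k^1)
+\int(k-w_k)\,d(\nu-\pi_k^2).
\]
The three terms are nonnegative, so each vanishes. Assign the unmatched agents
to action $0$. This gives a pair $(\eps,Y_k)$ with $\eps\sim Q$ and $Y_k$ optimal
for $w_k$. The law $p_k$ of $Y_k$ satisfies
\begin{equation}\label{pk}
p_k\le p\ \text{ on }A,\qquad p_k=p\ \text{ on }\{y\in K_k:w_k(y)<k\}.
\end{equation}

\textbf{Second step: monotonicity.} We use the lattice argument of Shapley and
Shubik (1971). Let $w$ minimize $J_k$ and let $w'$ minimize $J_{k+1}$. Then
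$w\wedge w'\in\mathcal W_k$ and $w\vee w'\in\mathcal W_{k+1}$. Moreover
$z_{w\vee w'}=z_w\vee z_{w'}$ and $z_{w\wedge w'}\le z_w\wedge z_{w'}$. Hence
\[
J_k(w\wedge w')+J_{k+1}(w\vee w')\le J_k(w)+J_{k+1}(w'),
\]
so $w\vee w'$ also minimizes $J_{k+1}$. We may therefore choose the minimizers
so that $w_k\uparrow\bar w$ and $z_k\uparrow z$ pointwise. Since $J_k(w_k)$ is
finite, $\bar w>-\infty$ $p$-almost everywhere.

\textbf{Third step: the limits are finite.} Let $B=\{\bar w=\infty\}$. If an
action in $B$ is available, then $z=\infty$. Thus $T(B)\le Q(z=\infty)$.

For $L\ge0$ and $j\ge1$, let $B_{L,j}=\{\bar w>L\}\cup(A\setminus K_j)$. Unless
$Y_k\in B_{L,j}$, we have $z_k=w_k(Y_k)+\Phi(\eps,Y_k)\le L+S_j$. By \eqref{pk},
\[
Q(z_k>L+S_j)\le p(B_{L,j}).
\]
Let $k\to\infty$, and then $L,j\to\infty$. We obtain
\[
T(B)\le Q(z=\infty)\le p(B).
\]
Condition \eqref{cap} forces $p(B)=0$, and so $z<\infty$ almost surely. Define
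$w=\bar w$ off $B$ and $w=-\infty$ on $B$. This is a payoff function, and
$z_w\le z$.

\textbf{Fourth step: the limiting assignment.} For $p$-almost every $y\in A$, we
eventually have $y\in K_k$ and $w_k(y)<k$. By \eqref{pk}, $p_k\to p$ in total
variation. The laws of $(\eps,Y_k)$ are therefore tight, and a subsequence
converges weakly to a coupling $\pi$ of $Q$ and $p$.

Put $s(\eps,y)=z(\eps)-w(y)-\Phi(\eps,y)$. Almost surely
$s(\eps,Y_k)\le z-z_k$, and the right side tends to zero in probability. Fix
$\eta>0$. Lusin's theorem gives compact sets $D\subset\Omega$ and $D'\subset\Y$,
each of mass at least $1-\eta$, on which $z$ and $w$ are finite and continuous.
The set $\{s\le\eta\}\cap(D\times D')$ is closed, because $\Phi$ is upper
semicontinuous. By the portmanteau theorem, its $\pi$-measure is at least
$1-2\eta$. Letting $\eta\to0$ gives $w(y)+\Phi(\eps,y)\ge z\ge z_w$ $\pi$-almost
surely. Thus $w$ rationalizes $p$.
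\end{proof}

\begin{proof}[Proof of Theorem \ref{t:inv}(ii)]
Let $w$ rationalize $p$, and put $m=\sup_{y\in A}\{w(y)+\eps_y\}$. This is a
function of $(\eps_y)_{y\in A}$, and $m<\infty$ almost surely. Suppose that
$p(B)>0$. The event $Y\in B$ requires that some action in $B$ be available, so
$T(B)>0$. It also requires $\eps_0\le m$. By Assumption \ref{a:full}, with
positive probability some action in $B$ is available and yet $\eps_0>m$. Hence
$p(B)<T(B)$.

Let $w'$ also rationalize $p$, and define $m'$ in the same way. Construct the
two choices $Y,Y'$ with a common shock. Both payoff functions are finite
$p$-almost everywhere. With $h=w'-w$, optimality gives
\[
h(Y)\le z_{w'}-z_w\le h(Y').
\]
The outer variables have the same law, so equality holds almost surely. In
particular, $Y$ is optimal for $w'$.

If $\Pr(m<m')>0$, then $\Pr(m<\eps_0<m')>0$ by Assumption \ref{a:full}. On that
event $Y=0$, which is not optimal for $w'$. This contradiction and symmetry
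give $m=m'$ almost surely. Hence $z_w=z_{w'}$ and $h(Y)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dyn}]
In any model generating the CCPs, the function
$y\mapsto\bar u_y(x)+\beta[(\Pi^y-\Pi^0)V](x)$ is a payoff function which
rationalizes $p(x)$. Theorem \ref{t:inv} gives \eqref{cap}, and identifies this
function and its social surplus. Bellman's equation becomes $V=\beta\Pi^0V+g$.
Thus $g$ is finite and \eqref{second} holds.

Conversely, define $V$ and $\bar u$ by \eqref{second}. Then $V$ solves Bellman's
equation. It is the only finite solution, since the Bellman operator is a
contraction on $\R^{\X}$. The choice-specific values differ from $w(x,\cdot)$ by
a constant, so they generate $p(x)$.
\end{proof}

The next lemma treats Gaussian shocks. Its first part uses a perturbation of the
kind familiar from the study of Gaussian maxima (Chatterjee (2014)). Its second
part is the rotation argument of Maurey and Pisier (Pisier (1986)).

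\begin{lemma}\label{l:gauss}
Let $\eps$ be a centered Gaussian process with continuous paths on a compact
metric space, and let $M=\E\max_y\eps_y$. Let $Y$ and $Y'$ be optimal for $w$ and
$w'$ at the shock $\eps$. Put
\[
r=z_w-w(Y')-\eps_{Y'},\qquad R=\E r,\qquad \Delta=z_{w'}-z_w .
\]
Then $\E\sigma(Y,Y')\le2\sqrt{\pi MR}$ and
$\E|\Delta-\E\Delta|\le\pi\sqrt{2MR}$.
\end{lemma}

\begin{proof}
Both $w$ and $w'$ are bounded above, since optimal actions exist. Hence $z_w$
and $z_{w'}$ are finite and $1$-Lipschitz for the supremum norm. Let $\xi$ be a
copy of $\eps$, independent of $(\eps,Y,Y')$. For $u>0$,
\[
z_w(\eps+u\xi)\ge z_w(\eps)+\max\{u\xi_Y,\ u\xi_{Y'}-r\}
\ge z_w(\eps)+u\xi_Y+u(\xi_{Y'}-\xi_Y)^+-r .
\]
The process $\eps+u\xi$ has the law of $\sqrt{1+u^2}\,\eps$. The left side
therefore has mean at most $\E z_w(\eps)+u^2M/2$. It follows that
\[
\E\sigma(Y,Y')/\sqrt{2\pi}\le uM/2+R/u .
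\]
Optimizing over $u$ gives the first claim.

Let $\eps^\theta=\eps\cos\theta+\xi\sin\theta$. The pair formed by $\eps^\theta$
and its derivative $\dot\eps^\theta$ has the law of $(\eps,\xi)$. The map
$\theta\mapsto z_w(\eps^\theta)$ is Lipschitz. Where it is differentiable, its
derivative is $\dot\eps^\theta$ evaluated at any optimal action. The same is true
for $w'$. Integrating over $[0,\pi/2]$ gives
\[
\E|\Delta(\xi)-\Delta(\eps)|\le\frac\pi2\,\E|\xi_{Y'}-\xi_Y|
=\sqrt{\pi/2}\;\E\sigma(Y,Y').
\]
Jensen's inequality gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Constants do not depend on $n$ or on $(w,p)\in\mathcal P$. Following Galichon
and Salani\'e (2022), put $\G^*(q)=-\sup\E\eps_Y$, where the supremum is over
couplings of $\eps\sim Q$ and $Y\sim q$. If $w$ rationalizes $p$, then $w$ is
bounded above, and $w(Y)=z_w-\eps_Y$ is integrable. The rationalizing coupling
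attains the supremum, and $\G(w)+\G^*(p)=\int w\,dp$.

\textbf{First step: regret.} Define
\[
R=\G(w)+\G^*(p_n)-\int w\,dp_n\ge0 .
\]
Then $\E R=\E\G^*(p_n)-\G^*(p)$. Given the sample, glue the optimal pair
$(\eps,Y)$ to any coupling $(Y,Y'')$ of $p$ and $p_n$. This shows that
\begin{equation}\label{glue}
\G^*(p_n)-\G^*(p)\le\E\big[\,|\eps_Y-\eps_{Y''}|\ \big|\ p_n\big].
\end{equation}

For (ii), choose $s\in(1,\gamma/2)$. By H\"older's inequality, the right side can
be made at most $\|\Lambda\|_{s/(s-1)}W_s(p,p_n)$. By A.4,
$\E R\le Cn^{-1/\gamma}$.

For (i), partition $\Y$ into $N$ Borel cells of diameter at most $t$. Couple $Y$
and $Y''$ so that their cells agree as often as possible. The unconditional
probability that the cells differ is at most $\sqrt{N/n}$. Since
$\sup_\Y|\eps_y|$ is integrable, \eqref{glue} gives
\[
\limsup_n\ \sup_{\mathcal P}\E R\le
\E\sup_{\rho(y,y')\le t}|\eps_y-\eps_{y'}|.
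\]
The right side tends to zero with $t$, by dominated convergence.

\textbf{Second step: from regret to payoffs.} By Hoeffding's inequality,
$a/2\le p_n(0)\le1-a/2$ outside an event of probability at most
$2e^{-na^2/2}$. Fix a sample satisfying these bounds. In this step,
expectations are over a new shock and the choices made at it.

Let $Y'\sim p_n$ be optimal for $\hat w$. Put $r=z_w-w(Y')-\eps_{Y'}\ge0$ and
$\Delta=z_{\hat w}-z_w$. Then
\begin{equation}\label{ident}
\E r=R,\qquad \hat w(Y')-w(Y')=\Delta+r,\qquad \hat g-\G(w)=\E\Delta .
\end{equation}
We claim that $\E|\Delta|\le C(\sqrt R+R)$.

In case (a), let $m=\sup_A(w+\eps)$ and $\hat m=\sup_A(\hat w+\eps)$, and let $F$
be the distribution function of $\eps_0$. We have $\E F(m)=1-p(0)$ and
$|m-\sup_Aw|\le\|\eps\|$. The bounds on $p(0)$ therefore bound $|\sup_Aw|$ by a
constant. The same argument applies to $\hat w$. Hence
$|m|,|\hat m|\le C_0+\|\eps\|$.

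If $\eps_0$ lies strictly between $m$ and $\hat m$, exactly one of the two payoff
functions selects the benchmark. In that event $r\ge|\eps_0-m|$. Integrating
over $\eps_0$ gives
\[
R\ge\tfrac12\,\E\big[f_*(C_0+\|\eps\|)(\hat m-m)^2\big].
\]
By the Cauchy--Schwarz inequality, $\E|\Delta|\le\E|\hat m-m|\le C\sqrt R$.

In case (b), Lemma \ref{l:gauss} gives $\E|\Delta-\E\Delta|\le C\sqrt R$. On
$\{Y'=0\}$ we have $\Delta=-r$, by \eqref{ident}. Thus
\[
p_n(0)\,|\E\Delta|\le\E|\Delta-\E\Delta|+R,
\]
and the claim follows.

By \eqref{ident}, both $\int|\hat w-w|\,dp_n$ and $|\hat g-\G(w)|$ are at most
$C(\sqrt R+R)$. Averaging over samples, the two risks are at most
\[
C\big(\sqrt{\E R}+\E R\big)+2e^{-na^2/2}.
\]
The first step completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
The upper bound follows from Theorem \ref{t:upper}(ii). For the lower bound we
use two priors with matching moments, a method going back to Lepski, Nemirovski
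and Spokoiny (1999). Let $F$ be the logistic distribution function. Then
$F-\frac12$ is odd and increasing, and $|F(t)-\frac12|\le|t|/4$.

\textbf{First step: a chain of actions.} Fix integers $k\ge2$ and $L\ge112k$, and
a number $\eta>0$ with
\begin{equation}\label{small}
(k+1)\eta L^2\le1/4 .
\end{equation}
A chain has nodes $i=0,\dots,2L$, all distinct from the benchmark. Link
$\ell\in\{1,\dots,2L\}$ joins nodes $\ell-1$ and $\ell$. It carries agents of
types $t=0,\dots,k$, each type having mass $\mu$.

For now, an agent can choose only her two nodes or the benchmark, whose shock is
logistic. Her shock is $0$ at the left node and $-d_\ell(t)$ at the right node,
where
\[
d_\ell(t)=\begin{cases}
3\eta t+\eta(-1)^t,&\ell\text{ odd},\\
3\eta(t-k),&\ell\text{ even}.
\end{cases}
\]
Each $d_\ell$ is strictly increasing in $t$. Its absolute value and its
oscillation are at most $4k\eta$.

Block $b\in\{1,\dots,L\}$ consists of links $2b-1$ and $2b$. Fix a sign
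$s\in\{-1,1\}$ and integers $\theta_b\in\{0,\dots,k\}$ with $(-1)^{\theta_b}=s$
for every $b$. Put
\[
t_{2b-1}=\theta_b,\qquad t_{2b}=k-\theta_b .
\]
We prescribe the masses of the nodes as follows. Link $\ell$ contributes
\begin{equation}\label{mass}
\frac\mu2\Big(t_\ell+\frac12\Big)\ \text{to its right node},\qquad
\frac\mu2\Big(k-t_\ell+\frac12\Big)\ \text{to its left node}.
\end{equation}
The other half of the population is assigned to the benchmark. The contribution
of block $b$ is affine in $\theta_b$, and its total mass does not depend on
$\theta_b$.

\textbf{Second step: the payoffs on a chain.} Define $w^\circ$ on the nodes by
$w^\circ(0)=-s\eta L/2$ and $w^\circ(\ell)-w^\circ(\ell-1)=d_\ell(t_\ell)$. The
increment across each block is $s\eta$. Hence
\[
|w^\circ(i)-s\eta(i-L)/2|\le4k\eta .
\]
Consider the payoffs $w^\circ+c$. On link $\ell$, types $t<t_\ell$ prefer the
right node, types $t>t_\ell$ prefer the left node, and type $t_\ell$ is
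indifferent. Let $m_{\ell t}$ be the utility of the better node. It satisfies
\[
|m_{\ell t}-c-s\eta(\ell-L-\tfrac12)/2|\le9k\eta .
\]
The term $\ell-L-\frac12$ changes sign under $\ell\mapsto2L+1-\ell$. By the
intermediate value theorem, some $c\in[-9k\eta,9k\eta]$ gives
\[
\sum_{\ell,t}\big(F(m_{\ell t})-\tfrac12\big)=0 .
\]
For this $c$, exactly half of the agents choose the benchmark. Also
$|m_{\ell t}|\le\eta L$, so $|F(m_{\ell t})-\frac12|\le\eta L/4$.

Among the indifferent agents on link $\ell$ who reject the benchmark, send a
mass $x_\ell$ to the left. Nodes $0,\dots,\ell-1$ then receive their prescribed
total mass if and only if
\[
x_\ell=\frac\mu4
-\mu\sum_{\ell'<\ell}\sum_t\big(F(m_{\ell't})-\tfrac12\big)
-\mu\sum_{t>t_\ell}\big(F(m_{\ell t})-\tfrac12\big).
\]
The sums have at most $2L(k+1)$ terms together. By \eqref{small}, the required
$x_\ell$ lies in $[\mu/8,3\mu/8]$. It is feasible, because
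$F(m_{\ell t_\ell})\ge3/8$. Thus $w^\circ+c$ rationalizes the masses
\eqref{mass}.

We now remove the ties. Replace each agent's $d_\ell(t)$ by $d_\ell(t)+\kappa U$,
where $U$ is an independent uniform variable on $[0,1]$. At $\kappa=0$, the
concave program in A.2 for the masses \eqref{mass} has the unique maximizer
$w^\circ+c$, by Theorem \ref{t:inv}(ii). Its objective converges uniformly as
$\kappa\to0$. By concavity, maximizers exist for small $\kappa$ and converge to
$w^\circ+c$. There are finitely many pairs $(s,\theta)$. We can therefore fix
$\kappa\in(0,\eta]$ so that, for each pair, the masses \eqref{mass} are
rationalized by payoffs $w$ satisfying
\begin{equation}\label{ramp}
|w(i)-s\eta(i-L)/2|\le14k\eta .
\end{equation}

\textbf{Third step: placing chains in the cube.} For each large $j$, consider the
slab $[\frac1{2j+1},\frac1{2j}]\times[0,1]^{d-1}$, of width
$\omega\asymp j^{-2}$. Set
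\[
k=j,\quad \delta=\Big(\frac{\omega}{12\cdot2^j}\Big)^{1/d},\quad
\eta=\frac{\delta^\alpha}{30k},\quad
L=\big\lfloor(4(k+1)\eta)^{-1/2}\big\rfloor,\quad
N=\lceil2^j/L\rceil .
\]
Then $L\asymp(j^22^j)^{1/(2\gamma)}$, so $112k\le L\le2^j$ for large $j$.
Moreover
\begin{equation}\label{amp}
\eta L\asymp j^{-1-1/\gamma}\,2^{-j/(2\gamma)} .
\end{equation}

Cut the slab along the first coordinate into $4L+2$ layers of width
$v=\omega/(4L+2)$, and retain every second layer. For large $j$ we have
$v\ge31k\eta$. Each layer contains at least $v\delta^{-d}\ge N$ points which are
$\delta$-separated in the supremum norm. Place $N$ chains in the slab, with node
$i$ of each chain at one of these points in retained layer $i$. Two distinct
nodes $y,y'$, with positions $i,i'$ in their chains, satisfy
\begin{equation}\label{sep}
\rho(y,y')\ge30k\eta+\eta|i-i'|/2 .
\end{equation}
For $i=i'$ this follows from $\rho\ge\delta^\alpha$. For $i\neq i'$ it follows
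from $\rho\ge|y-y'|_\infty\ge v|i-i'|$.

Consider an agent with left node $y_-$, right node $y_+$ and parameter
$D=d_\ell(t)+\kappa U$. Extend her shock to $A$ by
\[
\eps_y=\max\{-\rho(y,y_-),\ -D-\rho(y,y_+)\}.
\]
This function is $1$-Lipschitz and bounded by one. Since $|D|\le4k\eta$,
\eqref{sep} shows that it equals $0$ at $y_-$ and $-D$ at $y_+$.

To define $Q$, draw a slab $j\ge j_0$ with probability $q_j$ proportional to
$j^{-2}$, where $j_0$ is large. Then draw the chain, link, type and $U$
uniformly, and draw $\eps_0$ independently.

\textbf{Fourth step: the payoffs on the cube.} Given a large $n$, let
$j=\lceil\log_2n\rceil$. From now on, parameters refer to slab $j$. Choose one
sign $s$, and choose the $\theta_b$ in all its $N$ chains with
$(-1)^{\theta_b}=s$. Give each chain the payoffs from the second step. Set $w=0$
at the nodes of all other slabs, and $w=-\infty$ on the rest of $A$.

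Any two distinct nodes satisfy $|w(y)-w(y')|<\rho(y,y')$. Within slab $j$ this
follows from \eqref{ramp} and \eqref{sep}. Between slab $j$ and another slab it
holds because $|w|\le\eta L$ is exponentially small in $j$, whereas the gap is
at least of order $j^{-2}$. The remaining case is immediate.

Consequently, every agent strictly prefers the better of her own two nodes to
any other node. Ties have probability zero. The masses in slab $j$ are exactly
those in \eqref{mass}, and all other masses are independent of $(s,\theta)$.
Outside slab $j$, the utility of an agent's better node lies in $[0,1]$. Hence
$1/4\le p(0)\le1/2$, and $(w,p)\in\mathcal P$.

\textbf{Fifth step: the sample cannot reveal the sign.} Under prior $s$, draw the
$\theta_b$ independently from the binomial distribution with parameters
$(k,1/2)$, conditioned on $(-1)^{\theta_b}=s$. The two conditional distributions
have the same moments of order below $k$, because
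\[
\sum_{t=0}^k(-1)^t\binom kt t^{\,r}=0\qquad(0\le r<k).
\]

By \eqref{mass}, a draw from slab $j$ can be generated by selecting a block
uniformly and then drawing from that block's contribution. Reveal the block to
the researcher as well. The block labels have a law that does not depend on
$(s,\theta)$. Given the labels, the probability of any list of $r$ outcomes from
block $b$ is a polynomial in $\theta_b$ of degree at most $r$.

Let $E$ be the event that every block receives fewer than $k$ draws. It follows
that the two prior-averaged laws of the labeled sample coincide on $E$. Each
block has probability $\pi_b=q_j/(2NL)\le1/n$. Under either prior,
\[
\Pr(E^c)\le\sum_b\frac{(n\pi_b)^k}{k!}\le\frac{2^j}{j!}=o(q_j).
\]

Call a block \emph{early} if it is among the first $\lfloor L/4\rfloor$ blocks of
its chain. An observation comes from an early block with probability at least
$q_j/10$. Its position then satisfies $i\le L/2$. By \eqref{ramp}, the possible
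payoffs at that node under the two priors lie in two intervals at distance at
least
\[
\eta L/2-28k\eta\ge\eta L/4 .
\]
For any estimate, the distances to these two intervals sum to at least
$\eta L/4$, and $\eta L/4<1$. The sum of the two Bayes risks is therefore at least
\[
\frac{\eta L}4\Big(\frac{q_j}{10}-\Pr(E^c)\Big).
\]
By \eqref{amp}, this is at least a constant times
$j^{-3-1/\gamma}2^{-j/(2\gamma)}$. The worst-case risk is at least half of this
sum, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:gauss}]
Existence is Kantorovich duality. Apply A.2 with exact marginals to
$\Phi(\eps,y)=\eps_y$, on the space of continuous functions. The potential can be
taken of the form $w(y)=\inf_\eps\{z(\eps)-\eps_y\}$. It is upper semicontinuous,
and the optimal coupling selects a maximizer of $w+\eps$.

Apply Lemma \ref{l:gauss} with $w'=w$ to any two measurable selections of
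maximizers. Here $R=0$, so the selections agree almost surely. Hence the
maximizer is almost surely unique.

Finally, let $w'$ also generate $p$, with choice $Y'$. Then
$R=\G(w)+\G^*(p)-\int w\,dp=0$. By the lemma, $\Delta$ is almost surely constant,
and so is $w'(Y')-w(Y')=\Delta+r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:iff}]
Under (iii), the paths extend continuously to the completion of $A$, which is
compact. Theorem \ref{t:upper}(i), case (b), gives (ii). Clearly (ii) implies
(i).

Assume (i). We first record an elementary bound. Let $W$ be centered normal,
with variance between $1$ and $1+\sup_y\operatorname{Var}\eps_y$. Let $Z$ have
variance at most $r^2$, with arbitrary dependence on $W$. If $\E Z>t>0$,
Chebyshev's inequality gives
\[
\Pr(W+Z>0)\ge\Pr(W>-t/2)-4r^2/t^2 .
\]
By this and symmetry, there is a finite nondecreasing function $\psi$, with
$\psi(r)\to0$ as $r\to0$, such that
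\begin{equation}\label{median}
\begin{aligned}
\Pr(W+Z>0)\le\tfrac12&\ \Longrightarrow\ \E Z\le\psi(r),\\
\Pr(W+Z>0)\ge\tfrac12&\ \Longrightarrow\ \E Z\ge-\psi(r).
\end{aligned}
\end{equation}

Fix $\tau\in(0,1/9)$. Choose $n$ and an estimator with risk at most $\tau$, and
let $N=\lceil n^2/\tau\rceil$. Let $S\subset A$ be finite, with diameter at most
$r$. Take $w$ equal to a constant $b$ on $S$ and to $-\infty$ on $A\setminus S$.
Choose $b$ so that the resulting choice distribution is
$p=\frac12\delta_0+\frac12\nu$, with $\nu$ supported on $S$.

Let $\nu_N$ be the empirical measure of $N$ draws from $\nu$, with support $S'$.
Let $w'$ rationalize $p'=\frac12\delta_0+\frac12\nu_N$, with $w'=-\infty$ on
$A\setminus S'$. A sample of size $n$ from the random $p'$ can be coupled with a
sample from $p$ so that they agree unless one of the $N$ draws is used twice.
That has probability at most $n^2/N\le\tau$.

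In each model, the estimate at a randomly chosen observation errs by more than
$\sqrt\tau$ with probability at most $\sqrt\tau$. Since $2\sqrt\tau+\tau<1$, some
realization of $\nu_N$ has a point $y\in S'$ with $w'(y)\le b+2\sqrt\tau$. Fix this
realization. Under $w'$, action $y$ is chosen with probability at least
$1/(2N)$. The Gaussian tail bound for $\eps_y-\eps_{y'}$ then gives
\[
w'(y')\le b':=b+2\sqrt\tau+r\sqrt{2\log(2N)}\qquad\text{for all }y'\in S' .
\]

Apply \eqref{median} with $W=\eps_y-\eps_0$. In its first line take
$Z=b+\max_S\eps-\eps_y$. In its second line take $Z=b'+\max_{S'}\eps-\eps_y$. By
A.5, we obtain
\[
b+\E\max_S\eps\le\psi(r),\qquad b'+r\sqrt{2\log N}\ge-\psi(r).
\]
Therefore
\[
\E\max_S\eps\le2\sqrt\tau+2r\sqrt{2\log(2N)}+2\psi(r).
\]
Here $N$ depends on neither $S$ nor $r$. Taking $r$ to be the diameter of $A$
shows that the function $\mu$ of A.5 is bounded. Letting $r\to0$ and then
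$\tau\to0$ shows that $\mu(r)\to0$. By A.5, (iii) holds.
\end{proof}

\end{document}
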